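\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\bf x}}
\newcommand{\TM}{\mathcal{T}_{\mu}}
\newcommand{\TXM}{\mathcal{T}_{{\bf x}\mu}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\SR}{\mathcal{S}_{\rho}}
\newcommand{\SY}{\mathcal{S}_{\bf x}^*{\bf y}}
\newcommand{\GL}{\mathcal{G}_{\lambda}}
\newcommand{\RL}{\mathcal{R}_{\lambda}}
\newcommand{\wl}{\omega_{\lambda}}
\newcommand{\wz}{\omega_{\lambda}^{\bf z}}
\newcommand{\fz}{f_{\lambda}^{\bf z}}
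\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of Optimal Rates for Spectral Algorithms\\ over Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the high-probability error bound of Lin, Rudi, Rosasco and Cevher for spectral algorithms in least-squares regression over a Hilbert space. It covers the whole theorem: general source conditions, non-attainable targets, all intermediate norms and every sample size, with the same logarithmic factors. The residual of any filter is dominated by an average of spectral cut-offs, and a cut-off is controlled by one commutator identity. This replaces the Cordes inequality, the perturbation theory of operator monotone functions, double operator integrals, and the three separate bias estimates of the original proof. The only results quoted are two standard Bernstein inequalities. The argument also removes one term and several hypotheses from the theorem.
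\end{abstract}

\section{Introduction}

Consider a random pair $(x,y)$ with unknown law $\rho$, where $x$ belongs to a separable Hilbert space $H$ and $y$ is real. We write $\rho_X$ for the law of $x$ and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and we suppose that for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\|x\|_H\le\kappa\quad\text{almost surely}.
\end{equation}
Given $n$ independent copies ${\bf z}=\{(x_i,y_i)\}_{i=1}^n$ of $(x,y)$, one wants to make the risk $\mE(f(x)-y)^2$ small over the space $H_\rho\subseteq L^2_{\rho_X}$ of linear functions $f=\la\omega,\cdot\ra_H$. Let $f_\rho(x)=\mE[y|x]$, and let $f_H$ be its orthogonal projection onto $\overline{H_\rho}$. The excess risk of $f\in H_\rho$ equals $\|f-f_H\|_\rho^2$, so $f_H$ is the function to be estimated. The problem is called attainable if $f_H\in H_\rho$.

Spectral algorithms estimate $f_H$ through a regularized inverse of the empirical covariance operator. Their rates in the attainable case were worked out in \cite{CDV,BPR,BM,RS}, among other papers. Lin, Rudi, Rosasco and Cevher \cite[Theorem 4.2]{LRRC} proved a bound that also allows non-attainable targets, applies to a scale of norms under a general source condition, and holds for every $n$.

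The main difficulty is that the smoothness of $f_H$ is expressed by a function $\phi$ of the population covariance, while the algorithm applies a function of the empirical covariance. The proof in \cite{LRRC} handles this in three ways, according to whether $\phi$ is operator monotone, Lipschitz, or a product of two such functions. Gupta and Sivananthan \cite{GS} later avoided this distinction, but only for attainable targets and large samples.

In this paper we prove the full theorem by one elementary argument, in which $\phi$ is never applied to the empirical covariance. Empirical eigenvectors with eigenvalue at most $s$ are nearly orthogonal to population eigenvectors with eigenvalue above $2s$. This is the idea of the Davis--Kahan theorem \cite{DK}, and the version we need takes a few lines. Averaging over $s$ then bounds the bias for all filters and all index functions at once (Lemma \ref{lem:key}). The hypotheses that distinguish the three classes of $\phi$ enter only at the end, to bound the number $\sup_{u\ge\lambda}\phi(u)/u$.

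\section{Kernel Methods and Notations}

{\it Kernel Methods.} Regression with a bounded kernel $K$ and a separable reproducing kernel Hilbert space fits the above setting. Take $H$ to be that space and replace each input $t$ by $x=K(t,\cdot)$.

\medskip\noindent
{\it Notations and Operators.} Define $\SR:H\to L^2_{\rho_X}$ by $\SR\omega=\la\omega,\cdot\ra_H$, so that $\SR^*g=\mE[g(x)x]$, and put
\[
\T=\SR^*\SR=\mE[x\otimes x],\qquad \LK=\SR\SR^*,\qquad
\TX=\frac1n\sum_{i=1}^n x_i\otimes x_i,\qquad \SY=\frac1n\sum_{i=1}^n y_ix_i .
\]
By \eqref{eq:kappa}, the operators $\T,\LK,\TX$ are of trace class with spectra in $[0,\kappa^2]$. Since $f_\rho-f_H$ is orthogonal to $H_\rho$, we have $\SR^*f_\rho=\SR^*f_H$. For $\mu>0$ we abbreviate $\TM=\T+\mu I$ and $\TXM=\TX+\mu I$. The operator norm is $\|\cdot\|$, and $\wedge$, $\vee$ denote minimum and maximum.

Let $\sigma_j$ be the positive eigenvalues of $\T$, with orthonormal eigenvectors $e_j$. The functions $\tilde e_j=\sigma_j^{-1/2}\SR e_j$ form an orthonormal basis of $\overline{H_\rho}$, and $\LK\tilde e_j=\sigma_j\tilde e_j$. Negative powers of $\LK$ are taken on this subspace. For $0\le a\le\frac12$ we have $\sigma_j^{1/2-a}\le\mu^{-a}(\sigma_j+\mu)^{1/2}$, and hence
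\begin{equation}\label{eq:norms}
\|\LK^{-a}\SR\omega\|_\rho\le\mu^{-a}\|\TM^{1/2}\omega\|_H\qquad(\omega\in H).
\end{equation}

\section{Spectral Algorithms}

We work with the class of algorithms considered in \cite{LRRC}, and always take $1/n\le\lambda\le1$.

\begin{definition}
Functions $\GL:[0,\kappa^2]\to[0,\infty)$, with residuals $\RL(u)=1-u\GL(u)$, form a filter of qualification $\tau\ge1$ if there are constants $E,F_\tau$, independent of $\lambda$, such that for $0<u\le\kappa^2$,
\begin{equation}\label{eq:filter}
u^\alpha\GL(u)\le E\lambda^{\alpha-1}\quad(0\le\alpha\le1),\qquad
u^\alpha|\RL(u)|\le F_\tau\lambda^\alpha\quad(0\le\alpha\le\tau).
\end{equation}
\end{definition}

\begin{alg}
Compute $\wz=\GL(\TX)\SY$ and return $\fz=\SR\wz$.
\end{alg}

Ridge regression, $\GL(u)=(u+\lambda)^{-1}$, has qualification $1$. Spectral cut-off and gradient descent have every qualification.

The vector $\SY$ is orthogonal to $\ker\TX$, so we may set $\GL(0)=0$ without changing the estimator. Also $F_\tau\ge1$, because $\RL(u)\to1$ as $u\to0$. Thus \eqref{eq:filter} holds at $u=0$ too.

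\section{Convergence Results}

We list the assumptions of \cite{LRRC}, state the theorem, and compare its proof with earlier ones.

\subsection{Assumptions}

The three assumptions concern the output, the target and the covariance, in that order.

\begin{as}\label{as:noise}
There are $M,Q>0$ such that, almost surely, $\mE[|y|^l\,|\,x]\le\frac12\,l!\,M^{l-2}Q^2$ for every integer $l\ge2$.
\end{as}

The case $l=2$ gives $|f_\rho|\le Q$.

\begin{as}\label{as:source}
There are $B,R\ge0$ and $g_0\in L^2_{\rho_X}$ such that
\begin{equation}\label{eq:B}
\mE\big[(f_H(x)-f_\rho(x))^2\,x\otimes x\big]\preceq B^2\T,
\end{equation}
and $f_H=\phi(\LK)g_0$ with $\|g_0\|_\rho\le R$. The index function $\phi:[0,\kappa^2]\to[0,\infty)$ vanishes at $0$, and $\phi(u)u^{-\zeta}$ is non-decreasing for some $\zeta\in[0,\tau]$. The qualification covers $\phi$, meaning that for some $c>0$,
\begin{equation}\label{eq:cover}
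\phi(u)u^{-\tau}\le c^{-1}\phi(t)t^{-\tau}\qquad(0<t\le u\le\kappa^2).
\end{equation}
\end{as}

As $\kappa\ge1$, the monotonicity of $\phi(u)u^{-\zeta}$ implies
\begin{equation}\label{eq:growth}
\phi(u)\le\phi(\kappa^2)(u/\kappa^2)^\zeta\le\phi(\kappa^2)\,u^r\qquad(0\le r\le\zeta).
\end{equation}
We call $\psi:[0,b]\to[0,\infty)$ operator monotone if $0\preceq A_1\preceq A_2\preceq bI$ implies $\psi(A_1)\preceq\psi(A_2)$.

\begin{as}\label{as:capacity}
There are $\gamma\in(0,1]$ and $c_\gamma>0$ such that $\tr(\T(\T+tI)^{-1})\le c_\gamma t^{-\gamma}$ for all $t>0$.
\end{as}

\subsection{Main Results}

The letter $C$ stands for constants that depend only on $\kappa,c_\gamma,\gamma,\zeta,\phi,\tau,B,M,Q,R,E,F_\tau,c$ and, where it occurs, $b$. In particular they do not depend on $n,\lambda,\theta$ or $\delta$.

\begin{thm}\label{thm}
Let Assumptions \ref{as:noise}--\ref{as:capacity} hold, together with any one of the following conditions.
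\begin{itemize}
\item[1)] $\phi$ is operator monotone on $[0,b]$ for some $b>\kappa^2$, or $\phi$ is $1$-Lipschitz on $[0,\kappa^2]$.
\item[2)] $\phi=\psi\vartheta$, where $\psi$ is operator monotone on $[0,b]$ for some $b>\kappa^2$, and $\vartheta$ is $1$-Lipschitz on $[0,\kappa^2]$ with $\vartheta(0)=0$.
\item[3)] $2\zeta+\gamma>1$.
\end{itemize}
Let $0\le a\le\frac12\wedge\zeta$, $0<\delta<1$, and $\lambda=n^{\theta-1}$ with $0\le\theta\le1$. Then with probability at least $1-\delta$,
\begin{align}
\|\LK^{-a}(\fz-f_H)\|_\rho\le{}& C\lambda^{-a}\left(\frac1{n\lambda^{\frac12\vee(1-\zeta)}}+\frac1{\sqrt{n\lambda^\gamma}}+\phi(\lambda)\right)\nonumber\\
&\times\log\frac6\delta\left(\log\frac6\delta+\gamma(\theta^{-1}\wedge\log n)\right)^{1-a}.\label{eq:main}
\end{align}
\end{thm}

This contains both parts of \cite[Theorem 4.2]{LRRC}. Condition 1) gives the first part. The second part assumes 2), and in addition that $\psi(0)=0$, that $\vartheta$ is non-decreasing, and that the qualification covers $\vartheta(u)u^{1/2-a}$. Its conclusion is \eqref{eq:main} with a further term $\vartheta(\lambda)\psi(n^{-1/2})$ in the first bracket. We need neither these hypotheses nor this term.

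Condition 3) does not appear as a sufficient condition in \cite{LRRC}. It costs one more line of proof, and it frees \cite[Corollary 4.3]{LRRC} from conditions 1) and 2).

\begin{corollary}\label{cor}
Let Assumptions \ref{as:noise}--\ref{as:capacity} hold with $2\zeta+\gamma>1$ and $\phi(1)>0$, and let $\lambda\in(0,1]$ satisfy $(\phi(\lambda)/\phi(1))^2\lambda^\gamma=1/n$. For $a$ and $\delta$ as above, with probability at least $1-\delta$,
\[
\|\LK^{-a}(\fz-f_H)\|_\rho\le C\lambda^{-a}\phi(\lambda)\log^{2-a}\frac6\delta .
\]
\end{corollary}

For $\phi(u)=u^\zeta$ this is the usual rate $n^{-(\zeta-a)/(2\zeta+\gamma)}$.

\subsection{Discussions}

We begin with the proof in \cite{LRRC}. It uses three concentration events: a relative bound on the empirical covariance quoted from \cite{LC}, a Hilbert--Schmidt bound on $\T-\TX$, and a bound on the noise. It also uses three results of operator theory: the Cordes inequality, a perturbation bound for operator monotone functions \cite{MP}, and a Lipschitz estimate from the theory of double operator integrals \cite{BS}. The bias is then estimated three times, once for each class of $\phi$. The proof below uses two events, both derived here from Bernstein inequalities. It uses none of the three results of operator theory, and it estimates the bias once. All values of $a$ follow from that estimate through the scalar inequality behind \eqref{eq:norms}.

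The closest later work, and the simplest treatment of general index functions that we know, is that of Gupta and Sivananthan \cite{GS}. They showed that $\phi$ needs no special structure when $f_H\in H_\rho$, $a\in\{0,\frac12\}$, and $n\lambda$ is at least a constant times $\tr(\T\T_\lambda^{-1})\log^2(4/\delta)$. We share their first step, which is to majorize the residual by a negative power. They then split the exponent, treating its integer part by a telescoping resolvent expansion and its fractional part by the Cordes inequality. Lemma \ref{lem:key} needs neither step, since it uses only that the majorant is non-increasing. Their sample size condition lets them do without an operator Bernstein inequality. Their theorem does not contain that of \cite{LRRC}, which allows $f_H\notin H_\rho$ and $\lambda$ as small as $1/n$.

Other recent work goes in different directions. Embedding assumptions give better rates for rough targets \cite{FS,ZLL,WW}, and Schur multipliers give instance-wise bounds for general filters under sub-Gaussian designs \cite{KFBLW}.

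Several ingredients below are borrowed. The decomposition \eqref{eq:split} is standard, and Lemma \ref{lem:noise} is a condensed form of the moment computation in \cite[Lemma 5.6]{LRRC}. Concentrating at a level above $\lambda$, to avoid a lower bound on $n$, follows \cite{LC}. Lemma \ref{lem:mono} is known (see \cite{MP} and \cite[Lemma 5.8]{LRRC}), and we give a direct proof. The first step of Lemma \ref{lem:key} is the Sylvester equation argument of Davis and Kahan \cite{DK}, in a relative form like those of \cite{Li,GV}. Comparing spectral projections is familiar in principal component regression \cite{HW}, and describing the bias by spectral tails is familiar in inverse problems \cite{HoW}. Our contribution is to average the comparison over the cut-off level, and to show that this suffices for the whole theorem.

\section{Proofs}

We fix $n,\lambda,\delta,a$ as in Theorem \ref{thm}, and define the deterministic quantities
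\begin{equation}\label{eq:param}
\ell=\log\frac{28(1+c_\gamma)}{\delta\lambda^\gamma},\qquad
\mu=\lambda\vee\frac{16\kappa^2\ell}{n},\qquad
\eps=2\kappa\sqrt{\frac{\ell}{n\mu}} .
\end{equation}
Note that $\ell\ge1$ and $\eps\le\frac12$, and that $\eps=\frac12$ whenever $\mu>\lambda$. We also put
\[
\Gamma=\frac1{n\lambda^{\frac12\vee(1-\zeta)}}+\frac1{\sqrt{n\lambda^\gamma}}+\phi(\lambda),\qquad
\bar\phi(\lambda)=\lambda\sup_{\lambda\le u\le\kappa^2}\frac{\phi(u)}u,\qquad
h(u)=\Big(\frac{\lambda}{u\vee\lambda}\Big)^{\tau-1}.
\]

\subsection{Lemmas}

\noindent{\it Deterministic Estimates}

\smallskip\noindent
By Assumption \ref{as:source}, $f_H=\sum_j\phi(\sigma_j)g_j\tilde e_j$ with $\sum_jg_j^2\le R^2$. We compare the estimator with a truncation of this series. Let
\[
\wl=\sum_{\sigma_j\ge\lambda}\sigma_j^{-1/2}\phi(\sigma_j)g_je_j,\qquad v=\TM^{-1/2}\wl .
\]

\begin{lemma}\label{lem:det}
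For every $\alpha\in[0,\zeta]$,
\begin{gather}
\|\LK^{-\alpha}(\SR\wl-f_H)\|_\rho\le R\lambda^{-\alpha}\phi(\lambda),\qquad
\|\wl\|_H\le R\phi(\kappa^2)\lambda^{(\zeta\wedge\frac12)-\frac12},\label{eq:trunc}\\
\lambda\|v\|_H\le R\bar\phi(\lambda),\qquad
\lambda\|h(\T/2)v\|_H\le2^{\tau-1}c^{-1}R\phi(\lambda).\label{eq:v}
\end{gather}
\end{lemma}

\begin{proof}
We have $f_H-\SR\wl=\sum_{\sigma_j<\lambda}\phi(\sigma_j)g_j\tilde e_j$, and $\phi(u)u^{-\alpha}$ is non-decreasing. This gives the first bound. The second follows from \eqref{eq:growth} with $r=\zeta\wedge\frac12$. The coefficients of $v$ vanish for $\sigma_j<\lambda$, and otherwise have modulus at most $|g_j|\phi(\sigma_j)/\sigma_j$. This gives the third bound, and also the fourth, by $h(u/2)\le(2\lambda/u)^{\tau-1}$ and \eqref{eq:cover}.
\end{proof}

\noindent{\it Probabilistic Estimates}

\smallskip\noindent
We quote two forms of Bernstein's inequality.
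\begin{itemize}
\item[(B1)] Let $X_1,\dots,X_n$ be independent, centered, self-adjoint Hilbert--Schmidt operators on $H$, and let $V=\sum_i\mE X_i^2$. If $\|X_i\|\le w$ almost surely and $\|V\|\le w$, then for all $t>0$ with $t^2\ge w(1+t/3)$,
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le\frac{14\tr V}{w}\exp\Big(-\frac{t^2}{2w(1+t/3)}\Big).
\]
\item[(B2)] Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in $H$, with $\mE\|\xi_1-\mE\xi_1\|_H^l\le\frac12\,l!\,L^{l-2}\sigma^2$ for all integers $l\ge2$. Then for $0<\delta'<1$, with probability at least $1-\delta'$,
\[
\Big\|\frac1n\sum_i\xi_i-\mE\xi_1\Big\|_H\le2\Big(\frac Ln+\frac\sigma{\sqrt n}\Big)\log\frac2{\delta'} .
\]
\end{itemize}
Inequality (B1) is \cite[Theorem 3.1]{Minsker}, with the prefactor as it appears in the last step of the proof there. It passes from matrices to operators by finite-dimensional compression \cite[Section 3.2]{Minsker}, which increases none of $\|X_i\|$, $\|V\|$ and $\tr V$. Inequality (B2) is due to Pinelis and Sakhanenko \cite{PS}, in the form of \cite[Proposition 2]{CDV}.

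Both will be applied to the rescaled inputs $\tilde x=\TM^{-1/2}x$, for which
\begin{equation}\label{eq:xt}
\|\tilde x\|_H^2\le\frac{\kappa^2}\mu\le\frac{\kappa^2}\lambda,\qquad
\mE[\tilde x\otimes\tilde x]=\T\TM^{-1},\qquad
\mE\|\tilde x\|_H^2=\tr(\T\TM^{-1})\le c_\gamma\lambda^{-\gamma}.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $D=\TM^{-1/2}(\T-\TX)\TM^{-1/2}$. With probability at least $1-\delta/2$, $\|D\|\le\eps$.
\end{lemma}

\begin{proof}
Write $D=\sum_iX_i$ with $X_i=n^{-1}(\mE[\tilde x\otimes\tilde x]-\tilde x_i\otimes\tilde x_i)$, and let $w=\kappa^2/(n\mu)$. Each $X_i$ is a difference of two operators lying between $0$ and $wI$, so $\|X_i\|\le w$. Moreover
\[
V\preceq n^{-1}\mE\big[\|\tilde x\|_H^2\,\tilde x\otimes\tilde x\big]\preceq w\T\TM^{-1}\preceq wI.
\]
Since $\eps^2=4w\ell\ge2w(1+\eps/3)\ell$, (B1) gives $\Pr(\|D\|>\eps)\le14c_\gamma\lambda^{-\gamma}\mathrm{e}^{-\ell}\le\delta/2$.
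\end{proof}

\begin{lemma}\label{lem:noise}
Let $\xi=\TM^{-1/2}(\SY-\TX\wl)$. With probability at least $1-\delta/2$, $\|\xi\|_H\le C\,\Gamma\log\frac6\delta$.
\end{lemma}

\begin{proof}
Put $f=\SR\wl$. Then $\xi$ is the average of the vectors $\xi_i=(y_i-f(x_i))\tilde x_i$. Their mean is $\TM^{-1/2}\SR^*(f_H-f)$, which has norm at most $\|f_H-f\|_\rho\le R\phi(\lambda)$.

Let $m=M+\kappa\|\wl\|_H$, so that $|f|\le m$. By Assumption \ref{as:noise}, for $l\ge2$,
\[
\mE\big[|y-f(x)|^l\,\big|\,x\big]\le2^{l-1}\cdot\tfrac12\,l!\,m^{l-2}\big(Q^2+f(x)^2\big).
\]
Hence, by Jensen's inequality and \eqref{eq:xt},
\[
\mE\|\xi_1-\mE\xi_1\|_H^l\le2^l\,\mE\|\xi_1\|_H^l\le\tfrac12\,l!\,L^{l-2}\sigma^2,\qquad
L=\frac{4\kappa m}{\sqrt\lambda},\quad \sigma^2=8\,\mE\big[(Q^2+f(x)^2)\|\tilde x\|_H^2\big].
\]
By \eqref{eq:trunc}, $L/n\le C\Gamma$. To bound $\sigma$, use $f^2\le3(f-f_H)^2+3(f_H-f_\rho)^2+3Q^2$. Applying \eqref{eq:trunc} to the first term and \eqref{eq:B} to the second, we get from \eqref{eq:xt} that
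\[
\sigma^2/8\le3\kappa^2R^2\phi(\lambda)^2\lambda^{-1}+(3B^2+4Q^2)c_\gamma\lambda^{-\gamma}.
\]
As $n\lambda\ge1$, this gives $\sigma/\sqrt n\le C\Gamma$. Now apply (B2) with $\delta'=\delta/2$.
\end{proof}

\noindent{\it Operator Inequalities}

\smallskip\noindent
The next lemma is the main step. Its proof uses only that $h$ is continuous, non-negative, non-increasing, and equal to $1$ on $[0,\lambda]$.

\begin{lemma}\label{lem:key}
Suppose that $\|D\|\le\eps$, and let $U=\TXM^{-1/2}\TM^{1/2}$. Then $\|U\|\le\sqrt2$, and for all $z\in H$,
\begin{equation}\label{eq:key}
\|h(\TX)Uz\|_H\le\sqrt2\,\big(\|h(\T/2)z\|_H+3\eps\|z\|_H\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $U^*U=(I-D)^{-1}$ and $\eps\le\frac12$, we have $\|U\|\le\sqrt2$.

{\it One cut-off.} For $s\ge\lambda$, consider the spectral projections $\Pi_s={\bf 1}_{[0,s]}(\TX)$ and $P_s={\bf 1}_{(2s,\infty)}(\T)$, and let $X=\Pi_sUP_s$. We have the identity
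\[
U\T-\TX U=\TXM^{-1/2}(\T-\TX)\TM^{1/2}=UD\TM .
\]
Multiplying by $\Pi_s$ on the left and by the bounded operator $\T^{-1}P_s$ on the right gives
\[
X=(\TX\Pi_s)\,X\,(\T^{-1}P_s)+\Pi_sUD\,(\TM\T^{-1}P_s).
\]
Here $\|\TX\Pi_s\|\le s$, $\|\T^{-1}P_s\|\le\frac1{2s}$ and $\|\TM\T^{-1}P_s\|\le1+\frac\mu{2s}\le\frac{3\mu}{2\lambda}$. Therefore
\[
\|X\|\le\frac12\|X\|+\sqrt2\,\eps\,\frac{3\mu}{2\lambda}.
\]
If $\mu=\lambda$, this says that $\|X\|\le3\sqrt2\,\eps$. If $\mu>\lambda$, then $\eps=\frac12$ and the same bound follows from $\|X\|\le\|U\|$. Splitting $z=(I-P_s)z+P_sz$, we obtain
\begin{equation}\label{eq:cut}
\|\Pi_sUz\|_H\le\sqrt2\,\big(\|(I-P_s)z\|_H+3\eps\|z\|_H\big).
\end{equation}

{\it Averaging.} With the sample fixed, draw $s\in[\lambda,\kappa^2]$ at random so that $\Pr(s\ge u)=h(u)^2$ for $0\le u\le\kappa^2$. (This law has mass $h(\kappa^2)^2$ at the right endpoint.) Expanding in eigenvectors of $\TX$ and of $\T$, respectively, we find
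\[
\mE_s\|\Pi_sUz\|_H^2=\|h(\TX)Uz\|_H^2,\qquad \mE_s\|(I-P_s)z\|_H^2=\|h(\T/2)z\|_H^2 .
\]
So \eqref{eq:key} follows from \eqref{eq:cut} by the triangle inequality in $L^2$ of the law of $s$.
\end{proof}

Operator monotonicity is used only through the following fact about $2\times2$ matrices.

\begin{lemma}\label{lem:mono}
If $\phi$ is operator monotone on $[0,b]$ with $b>\kappa^2$, then $\bar\phi(\lambda)\le\frac b{b-\kappa^2}\phi(\lambda)$.
\end{lemma}

\begin{proof}
For $\lambda\le u\le\kappa^2$, put $p=\lambda(\frac1u-\frac1b)\in(0,1)$, $z=(\sqrt p,\sqrt{1-p})^\top$ and $W=\operatorname{diag}(\lambda,b)$. Then $uz^\top W^{-1}z\le u(\frac p\lambda+\frac1b)=1$, which means that $uzz^\top\preceq W$. As $\phi(0)=0$, it follows that $\phi(u)zz^\top\preceq\phi(W)$. The upper left entries give $p\,\phi(u)\le\phi(\lambda)$, that is, $\lambda\phi(u)/u\le\frac b{b-u}\phi(\lambda)$.
\end{proof}

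\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm}]
We work on the event, of probability at least $1-\delta$, where the bounds of Lemmas \ref{lem:cov} and \ref{lem:noise} both hold. The definition of $\wz$ gives
\begin{equation}\label{eq:split}
\wz-\wl=\GL(\TX)(\SY-\TX\wl)-\RL(\TX)\wl=\GL(\TX)\TM^{1/2}\xi-\RL(\TX)\TM^{1/2}v.
\end{equation}
Since $\TM^{1/2}=\TXM^{1/2}U=U^*\TXM^{1/2}$, it follows that
\[
\TM^{1/2}(\wz-\wl)=U^*\big(\TXM\GL(\TX)U\xi-\TXM\RL(\TX)Uv\big).
\]
From $u+\mu\le\frac{2\mu}\lambda(u\vee\lambda)$ and \eqref{eq:filter} we have, on $[0,\kappa^2]$,
\[
(u+\mu)\GL(u)\le2E\mu/\lambda,\qquad (u+\mu)|\RL(u)|\le2F_\tau\,\mu\,h(u).
\]
Using these bounds, and then Lemma \ref{lem:key} and \eqref{eq:v}, we get
\begin{align*}
\|\TM^{1/2}(\wz-\wl)\|_H
&\le2\sqrt2\,\frac\mu\lambda\Big(E\|U\xi\|_H+F_\tau\lambda\|h(\TX)Uv\|_H\Big)\\
&\le4\,\frac\mu\lambda\Big(E\|\xi\|_H+2^{\tau-1}c^{-1}F_\tau R\,\phi(\lambda)+3F_\tau R\,\eps\bar\phi(\lambda)\Big).
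\end{align*}
We insert Lemma \ref{lem:noise}, apply \eqref{eq:norms}, and add the truncation error from \eqref{eq:trunc}. The result is
\begin{equation}\label{eq:general}
\|\LK^{-a}(\fz-f_H)\|_\rho\le C\lambda^{-a}\Big(\frac\mu\lambda\Big)^{1-a}\Big(\Gamma\log\frac6\delta+\eps\bar\phi(\lambda)\Big).
\end{equation}
So far only Assumptions \ref{as:noise}--\ref{as:capacity} have been used. Two numbers remain to be bounded.

\smallskip\noindent
{\bf Estimating $\mu/\lambda$.} We have $n\lambda=n^\theta\ge1$, $\ell\le C\log\frac6\delta+\gamma\log n$ and $n^{-\theta}\log n\le\theta^{-1}\wedge\log n$. Hence
\[
\frac\mu\lambda\le1+16\kappa^2n^{-\theta}\ell\le C\Big(\log\frac6\delta+\gamma(\theta^{-1}\wedge\log n)\Big).
\]

\noindent
{\bf Estimating $\eps\bar\phi(\lambda)$.} If $\phi$ is operator monotone, Lemma \ref{lem:mono} gives $\eps\bar\phi(\lambda)\le C\phi(\lambda)\le C\Gamma$. Each of the other hypotheses gives $\phi(u)\le Cu^r$ for some $r\le1$ with $\beta:=2r+\gamma-1>0$. Indeed, $\phi(u)\le u$ if $\phi$ is $1$-Lipschitz, $\phi(u)\le\psi(\kappa^2)u$ under 2), and under 3) we take $r=\zeta\wedge1$ in \eqref{eq:growth}. Then $\bar\phi(\lambda)\le C\lambda^r$, and since $\lambda^\beta\log(1/\lambda)\le1/\beta$,
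\[
\eps\bar\phi(\lambda)\le C\lambda^r\sqrt{\frac\ell{n\lambda}}=C\sqrt{\frac{\lambda^\beta\ell}{n\lambda^\gamma}}\le C\,\Gamma\log\frac6\delta .
\]
Substituting the two estimates into \eqref{eq:general} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
From $\phi(\lambda)\le\phi(1)\lambda^\zeta$ we get $n\lambda^{2\zeta+\gamma}\ge1$. So $\lambda=n^{\theta-1}$ with $1\ge\theta\ge1-\frac1{2\zeta+\gamma}>0$, and $\theta^{-1}\le C$. Since $n\lambda\ge1$ and $2\zeta+\gamma>1$,
\[
\frac1{n\lambda^{\frac12\vee(1-\zeta)}}\le\frac{\lambda^{(\zeta\wedge\frac12)-\frac12}}{\sqrt n}\le\frac1{\sqrt{n\lambda^\gamma}}=\frac{\phi(\lambda)}{\phi(1)} .
\]
Thus $\Gamma\le C\phi(\lambda)$, and Theorem \ref{thm} under condition 3) gives the claim.
\end{proof}

\appendix
\section{List of Notations}

\begin{center}
\small
\begin{tabular}{c|l}
\hline
Notation & Meaning\\
\hline
$\T,\ \TX$ & population and empirical covariance operators\\
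$\TM,\ \TXM$ & the same operators shifted by $\mu I$\\
$\GL,\ \RL$ & the filter and its residual\\
$\ell,\ \mu,\ \eps$ & logarithmic factor, concentration level and accuracy, see \eqref{eq:param}\\
$\Gamma$ & the first bracket in \eqref{eq:main}\\
$\bar\phi(\lambda)$ & $\lambda\sup_{\lambda\le u\le\kappa^2}\phi(u)/u$\\
$h(u)$ & $(\lambda/(u\vee\lambda))^{\tau-1}$\\
$\wl,\ v$ & the truncated target and $\TM^{-1/2}\wl$\\
$D,\ \xi$ & rescaled covariance error and noise, see Lemmas \ref{lem:cov} and \ref{lem:noise}\\
$U$ & $\TXM^{-1/2}\TM^{1/2}$\\
\hline
\end{tabular}
\end{center}

\end{document}
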